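# A FOURTH-ORDER CRITERION FOR UNIFORM EXACTNESS OF THE METHOD OF MOMENTS, WITH APPLICATION TO NONCONVEX VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of moments replaces the minimization of a polynomial $f$ by semidefinite programs of increasing order. We determine when a single order is exact for all polynomials near $f$ of degree at most $D$, where $D\ge\max(6,\deg f)$. The constraints are assumed Archimedean, and $f$ is assumed to have finitely many minimizers, each with independent active constraints and strict complementarity. Such an order then exists if and only if, at each minimizer, the Hessian along the active constraints either has corank at most one, or has corank two and leaves a binary quartic which is not the square of a semidefinite quadratic form. We apply this criterion to the relaxation of coercive polynomial energies. For a generic energy on $2\times2$ matrices, one order computes the polyconvex envelope on any given bounded set. On $3\times3$ matrices this fails for an open set of energies of each large even degree. For convex envelopes the same transition occurs between eight and nine variables.

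**Key Words.** Method of moments, sums of squares, degenerate minima, finite convergence, polyconvex envelope.

**AMS Subject Classification:** 90C22, 90C23, 49J45, 14P10, 58K05.

## 1 INTRODUCTION

Oscillating minimizing sequences are described by Young measures, and a polynomial energy sees only finitely many moments of such a measure. Meziat, Roubíček and Patiño [12] built a numerical method on this observation for problems like

$$(\mathscr P)\qquad \text{Minimize }\int_\Omega\varphi(\nabla u)+\varphi_0(\cdot,u)\quad\text{subject to }u|_{\partial\Omega}=u_{\rm D},$$

with $\varphi$ a coercive polynomial. On each finite element they impose Lasserre's semidefinite constraints [10] of order $\kappa$. They prove convergence as $\kappa\to\infty$ and observe that a small order usually suffices.

An explanation of this observation must deal with a family of polynomials, namely $\varphi-\ell$, where $\ell$ runs through the supporting functions of the relaxed energy. The minimizers in this family degenerate wherever two phases merge. Thus one needs to know which degenerate minimizers allow one order to work for all nearby polynomials.

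For a single polynomial with finitely many minimizers, finite convergence follows from Scheiderer's local-global principle [14] once local certificates exist. It holds under the classical second-order optimality conditions, see Marshall [11] and Nie [13]. The works closest to ours are those of Kriel and Schweighofer [9] and Huang [8]. They bound the order uniformly, and in [8] explicitly, but they require nondegenerate, well separated minimizers. A bound depending only on the degree exists on a compact nonsingular curve [16], but not on compact sets of higher dimension [15]. Sharp convergence rates, which do not decide exactness, are announced in [2].

We replace the second-order condition by a condition on fourth-order jets which is both necessary and sufficient. On a disc about the origin, for example, the order is bounded near

$$x^4+y^4\qquad\text{and}\qquad x^{2\alpha}+x^2y^2+y^{2\beta}\quad(\alpha,\beta\ge2),$$

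and unbounded near $(x^2+y^2)^2$ and $x^4+y^6$. All four are sums of squares. The sufficiency proof is a local version of Hilbert's continuity argument for ternary quartics [7]. Its main new ingredient is compactness of the set of sum-of-squares representations of a germ, up to rotations depending on the point.

Section 2 states the results. Sections 3 and 4 prove the two halves of the criterion, and Section 5 applies it to relaxed energies. The Appendix collects the analytic background and the quoted theorems.

## 2 THE MOMENT RELAXATION AND THE MAIN RESULTS

Let $S\subset\mathbb R^n$ be a nonempty set given by finitely many polynomial constraints $c_j\ge0$ $(j\in\mathcal I)$ and $c_j=0$ $(j\in\mathcal E)$. Let $Q_\kappa$ be the cone of polynomials

$$\sigma_0+\sum_{j\in\mathcal I}\sigma_jc_j+\sum_{j\in\mathcal E}p_jc_j,\tag{2.1}$$

where the $\sigma_j$ are sums of squares and each summand has degree at most $2\kappa$. We always assume the constraints *Archimedean*, i.e. $\varrho^2-|s|^2\in Q_\kappa$ for some $\varrho$ and $\kappa$. The *order of exactness* of a polynomial $g$ is

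$$\operatorname{ord}(g):=\inf\{\kappa;\ g-\min_Sg\in Q_\kappa\}\in\mathbb N\cup\{\infty\}.$$

A minimizer $\xi$ of $f$ on $S$ is *regular* if the gradients of the active constraints are independent and the multipliers of the active inequalities are positive. Near $\xi$, the active constraints then define a manifold $M_\xi$. A minimizer with no active constraints is regular.

Take local coordinates $(X,z)$ on $M_\xi$, affine in $s$ and centred at $\xi$, in which the kernel of the Hessian of $f|_{M_\xi}$ is $\{z=0\}$. The dimension of this kernel is the *corank*. Minimizing $f-f(\xi)$ over small $z$ gives the analytic *reduced function* $F(X)$. Since $F\ge0$, it has the form $F=q+O(|X|^5)$ with a nonnegative quartic form $q$. Up to a linear substitution, $q$ does not depend on the coordinates.

**Definition 2.1.** The minimum is *tame* if its corank is at most 1, or if its corank is 2 and $q$ is not the square of a semidefinite quadratic form (zero counts as semidefinite). Otherwise it is *wild*. We use the same terms for minima of analytic functions.

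**Theorem 2.2.** *Let $f$ be a polynomial and $D\ge\max(6,\deg f)$.*

(i) *If $f$ has finitely many minimizers on $S$, all regular and tame, then $\operatorname{ord}$ is bounded on a neighbourhood of $f$ in $\mathbb R[s]_{\le D}$.*

(ii) *If $f$ has a regular wild minimizer on $S$, then $\operatorname{ord}$ is bounded on no such neighbourhood.*

For the application to $(\mathscr P)$, let $S$ be the ball $B_\varrho$, given by $\varrho^2-|s|^2\ge0$. Then $Q_\kappa$ is closed and has $1$ as an interior point. Let $H$ be either the space of affine functions or, if $s$ is a matrix, the span of $1$ and all minors of $s$. Let $2k\ge4$ exceed the degrees in $H$, and let $\mathcal P_k$ be the open set of polynomials of degree $2k$ with positive definite leading form. For $\varphi\in\mathcal P_k$ and $\kappa\ge k$, put

$$\begin{aligned}
E\varphi(a)&:=\inf\Big\{\int\varphi\,\mathrm d\mu;\ \mu\ge0,\ \int\ell\,\mathrm d\mu=\ell(a)\ \text{ for all }\ell\in H\Big\},\\
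E_\kappa\varphi(a)&:=\inf\big\{L(\varphi);\ L\in Q_\kappa^*,\ L(\ell)=\ell(a)\ \text{ for all }\ell\in H\big\}.
\end{aligned}$$

Thus $E\varphi$ is the convex or the polyconvex envelope [5]. The condition $L\in Q_\kappa^*$ says that the moment and localizing matrices of [12] are positive semidefinite. For moment methods in polyconvexity, see [6].

We call $\varphi$ *uniformly exact* if, for every $R$ and all sufficiently large $\varrho$, there is $\kappa$ such that $E_\kappa\varphi=E\varphi$ on $B_R$.

**Theorem 2.3.**

(i) *If $\varphi\in\mathcal P_k$ and, for every $\ell\in H$, the global minimizers of $\varphi-\ell$ are finite in number and tame, then $\varphi$ is uniformly exact.*

(ii) *For polyconvex envelopes on $\mathbb R^{2\times2}$, and for convex envelopes with $n\le8$, every $\varphi\in\mathcal P_k$ outside a proper algebraic subset is uniformly exact.*

(iii) *Consider polyconvex envelopes on $\mathbb R^{3\times3}$, or convex envelopes with $n\ge9$. For each sufficiently large $k$ there is a nonempty open set of $\varphi\in\mathcal P_k$ such that, for all $\varrho\ge2$ and $\kappa\ge k$, one has $E_\kappa\varphi(a)<E\varphi(a)$ for some $a\in B_1$.*

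## 3 TAME MINIMA, CERTIFICATES OF BOUNDED ORDER

### 3.1 Representations of a tame germ

Let $\mathcal O=\mathbb R\{x,y\}$ be the ring of convergent power series, with maximal ideal $\mathfrak m$. In this subsection $f\in\mathcal O$ has an isolated zero at the origin which is a tame minimum. The symbol $\asymp$ means comparability near the origin.

**Lemma 3.1.** *The origin is an isolated complex critical point of $f$. In suitable analytic coordinates $f\asymp|v|^2$, where*

$$v=(y,x^\alpha),\ \ \alpha\ge1,\qquad\text{or}\qquad v=(x^\alpha,xy,y^\beta),\ \ \alpha,\beta\ge2.$$

*Proof.* In corank at most 1, the splitting lemma [1] gives $f=y^2+x^{2\alpha}$. Let the corank be 2. If $q$ is definite, take $\alpha=\beta=2$. Being definite and not a square, $q$ has four distinct complex linear factors, so the critical point is isolated.

Otherwise $q=y^2q_2$ in linear coordinates, with $q_2\ge0$ coprime to $y$. Grouping the branches of $f$ by their tangents gives $f=f_1f_2$ with initial forms $y^2$ and $q_2$. Both factors have an isolated real zero and so are nonnegative. By the splitting lemma, they are reduced and $f_i\asymp u_i^2+|(x,y)|^{2d_i}$, where $d_i\ge1$ and $u_1,u_2$ can be taken as coordinates. They have no common tangent, so $f$ is reduced and its critical point is isolated. With $y=u_1$ and $x=u_2$,

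$$f\asymp(y^2+x^{2d_1})(x^2+y^{2d_2})\asymp x^{2d_1+2}+x^2y^2+y^{2d_2+2}.\qquad\square$$

**Proposition 3.2.** *Given $N$ and $J$, there is a constant $C$ with the following property. For every $h\in\mathcal O^N$ with $|h|^2=f$, there is an orthogonal matrix $T$ over $\mathcal O$ such that the Taylor coefficients of $Th$ up to order $J$ are bounded by $C$.*

*Proof.* Let $I$ be the ideal generated by the entries of $v$. Restriction to the axes shows that every germ which is $O(|v|)$ lies in $I$. Hence $h\equiv Av$ modulo $\mathfrak mI$, where the constant matrix $A$ belongs to

$$\mathcal G:=\{A;\ |Av|^2-f\in\mathfrak mI^2\}.$$

*Step 1: $\mathcal G$ is compact, and for $A\in\mathcal G$ the ideal $K$ generated by the entries of $Av$ satisfies*

$$\mathfrak mK=\mathfrak mI.\tag{3.1}$$

The set $\mathcal G$ is closed because $\mathfrak mI^2$ has finite codimension. Since $|Av|^2=f+o(|v|^2)$, the number $|A\gamma|$ lies between two positive constants independent of $A$ whenever $\gamma$ is a limit of $\pm v/|v|$ at the origin. If $v=(y,x^\alpha)$, every unit vector is such a limit, so $\mathcal G$ is bounded and $K=I$.

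Let $v=(x^\alpha,xy,y^\beta)$. The curves $y=\lambda x^{\alpha-1}$ and $x=\lambda y^{\beta-1}$ show that the limits include all unit vectors of the cone

$$\gamma_1\gamma_3=\epsilon\gamma_2^2,\qquad\text{where }\epsilon=1\text{ if }\alpha=\beta=2,\text{ and }\epsilon=0\text{ otherwise.}$$

This cone spans $\mathbb R^3$, so $\mathcal G$ is bounded. Moreover, $\ker A$ meets the cone only at $0$. If $\epsilon=0$, the cone contains a plane, so $\operatorname{rank}A\ge2$. If $\epsilon=1$, rank one would make $q=|Av|^2$ the square of a definite form, which tameness excludes.

For rank three, $K=I$. For rank two, let $\gamma$ span $\ker A$. Then $v\equiv\gamma w$ modulo $K$ for some $w\in I$. The syzygies of $v$ are generated by

$$r_1=(y,-x^{\alpha-1},0),\qquad r_2=(0,y^{\beta-1},-x).$$

From $r_i\cdot v=0$ we get $(r_i\cdot\gamma)w\in\mathfrak mK$. The germs $r_1\cdot\gamma$ and $r_2\cdot\gamma$ have Jacobian $\gamma_1\gamma_3-\epsilon\gamma_2^2\ne0$ at the origin, so they generate $\mathfrak m$. This proves (3.1).

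*Step 2: bounded models.* By (3.1), $\mathfrak m^jI^2=\mathfrak m^jK^2$ for $j\ge1$. So the map $Y\mapsto(Av)^\top Y(Av)$ sends the symmetric matrices over $\mathfrak m^j$ onto $\mathfrak m^jI^2$. Choose $Y$ over $\mathfrak m$ with image $f-|Av|^2$, and put

$$h_A:=(1+Y)^{1/2}Av.$$

Then $|h_A|^2=f$, and $h_A\equiv Av$ modulo $\mathfrak mI$.

Modulo $\mathfrak m^{J+1}$ and $\mathfrak m^{J+1}I^2$, this map is a surjection between fixed finite-dimensional spaces which depends continuously on $A\in\mathcal G$. By compactness, the $J$-jet of $Y$ can be chosen bounded independently of $A$. A matrix over $\mathfrak m^{J+1}$ then completes it to an exact solution. Thus the $J$-jets of the $h_A$ are uniformly bounded.

*Step 3: $h$ is a rotation of $h_A$.* Put $u=h+h_A$ and $d=h-h_A$. Then $u\cdot d=0$, and $d$ has entries in $\mathfrak mI$. It suffices to find a skew matrix $Z$ over $\mathcal O$ with $d=Zu$, because then

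$$h_A=(1+Z)^{-1}(1-Z)h,$$

and this Cayley transform is orthogonal. In other words, we must write $d$ as a combination of the *trivial* syzygies $u_ie_j-u_je_i$.

That property is invariant under $(u,d)\mapsto(Uu,U^{-\top}d)$ for $U$ invertible over $\mathcal O$. By (3.1), $u$ is $Av$ multiplied by an invertible matrix. So we may assume $u=(u',0)$, where either $u'=v$ has three entries or $u'$ is a pair generating $K$. The entries of $d$ opposite the zeros of $u$ lie in $K$, and trivial syzygies remove them. A pair generating $K\supset\mathfrak mI$ is a regular sequence, so all its syzygies are trivial.

It remains to treat $d=b_1r_1+b_2r_2$ with $b_1y,\,b_2x\in\mathfrak mI$. Restriction to the axes gives $b_1\in(x,y^\beta)$ and $b_2\in(y,x^\alpha)$. The syzygies $xr_1$, $yr_2$ and $r_3:=y^{\beta-1}r_1+x^{\alpha-1}r_2=(y^\beta,0,-x^\alpha)$ are trivial. Hence so are

$$y^\beta r_1=yr_3-x^{\alpha-1}(yr_2),\qquad x^\alpha r_2=xr_3-y^{\beta-1}(xr_1).\qquad\square$$

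### 3.2 Nonnegative deformations

We use the notation of the Appendix. The ring $\Lambda$ consists of bounded real sequences, $\mathcal A$ consists of bounded sequences of analytic functions, and $h^\circ$ is the limit of $h$ along a fixed ultrafilter.

**Proposition 3.3.** *Let $G(X,\tau)$ be analytic near the origin, and let $f=G(\cdot,0)$ have an isolated zero at $0$ which is a tame minimum. Let $\tau_\nu\to0$, and suppose that all $g_\nu=G(\cdot,\tau_\nu)$ are nonnegative on a fixed neighbourhood of $0$. Then $g=(g_\nu)$ is a sum of squares in $\mathcal A$.*

*Proof.* We may assume $X=(x,y)$. Indeed, the splitting lemma with parameters removes superfluous variables. Missing variables can be added as squares and set to zero afterwards.

By Lemma 3.1 and (A3), the ideal $(\nabla g)^3\subset\mathcal A$ contains a distinguished system $P=(P_1(x),P_2(y))$ of some degree $M\ge2$. Let $V$ be the space of polynomials of degree less than $M$ in each variable, with the Euclidean norm of coefficients, and let $N=\dim V$. For $t\ge0$ define

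$$\Gamma_\nu(t):=\inf\Big\{\sum_{i=1}^N\|h_i\|^2;\ h_i\in V,\ \sum_{i=1}^Nh_i^2\equiv g_\nu+t\ \bmod(P_\nu)\Big\}.$$

This is the least trace of a positive semidefinite Gram matrix satisfying linear conditions. Hence more squares would not change it, it is attained when finite, and it is convex and lower semicontinuous in $t$.

It is finite for $t>0$. Indeed, $\mathbb R[x,y]/(P_\nu)$ is a product of local algebras at points near the origin. In a factor with residue field $\mathbb R$, the element $g_\nu+t$ has positive residue and is a square. In a factor with residue field $\mathbb C$, every element is a sum of squares. Therefore $\Gamma_\nu$ is continuous on $(0,\infty)$.

*Step 1: lifting.* We claim that if $t=(t_\nu)$ has limit $0$ and $\Gamma_\nu(t_\nu)$ is bounded, then $g+t$ is a sum of $N$ squares in $\mathcal A$. The argument is of Tougeron's type [18]. There is $h\in\mathcal A^N$ with $e:=g+t-|h|^2\in(\nabla g)^3$. Differentiation gives

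$$\nabla g=2(Dh)^\top h+Y\nabla g,$$

where $Y$ has entries in $(\nabla g)$. So $Y^\circ(0)=0$, and (A1) gives $(\nabla g)\subset(h)$. Consequently $e=h^\top Y_1h$ with $Y_1$ symmetric and $Y_1^\circ(0)=0$. Thus $g+t=|(1+Y_1)^{1/2}h|^2$.

*Step 2: an a priori bound.* In the situation of Step 1, write $g+t=|h|^2$. Then $|h^\circ|^2=f$. Apply Proposition 3.2 to $h^\circ$ with $J=2M$. The vector $Th\in\mathcal A^N$ also represents $g+t$. By (A2), its remainder modulo $P$ converges to a part of the $J$-jet of $Th^\circ$. Hence

$$\lim\Gamma_\nu(t_\nu)\le C_0,\tag{3.2}$$

where $C_0$ depends only on $f$ and $M$. In particular, it does not depend on the bound assumed for $\Gamma_\nu(t_\nu)$.

*Step 3: continuation.* Put $t_\nu=2\sup|g_\nu-f|+1/\nu$, with the supremum over a small fixed polydisc. Then $g_\nu-f+t_\nu$ has a bounded holomorphic square root, and $f$ is a sum of two squares by (A5). So $\Gamma_\nu(t_\nu)$ is bounded and (3.2) applies.

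For almost all $\nu$, we have $\Gamma_\nu<C_0+1$ on $(0,t_\nu]$. Otherwise continuity would give $t'_\nu\in(0,t_\nu]$ with $\Gamma_\nu(t'_\nu)=C_0+1$ for almost all $\nu$, contradicting (3.2). Lower semicontinuity now gives $\Gamma_\nu(0)\le C_0+1$, and Step 1 with $t=0$ finishes the proof. $\square$

### 3.3 From local to global certificates

Working with infinitesimally perturbed coefficients follows [9, 16]. The final passage to a positive definite matrix is of the kind used in [4, 8].

*Proof of Theorem 2.2(i).* Suppose the assertion is false. After subtracting minima, we have $\min_Sf=0$ and a sequence $g_\nu\to f$ in $\mathbb R[s]_{\le D}$ with $g_\nu\ge0$ on $S$ and $g_\nu\notin Q_\nu$. Regard it as $g\in\Lambda[s]$. Let $\Xi$ be the set of minimizers of $f$.

Near $\xi\in\Xi$ use coordinates $(X,c)$, where $c$ lists the active constraints. Then

$$g=g_0(X)+\sum_jc_ju_j,$$

where $u_j^\circ(\xi)$ are the Lagrange multipliers. Proposition 3.3, with the coefficients of $g_\nu-f$ as parameters, gives $g_0=|h|^2$.

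By Lemma 3.1 and (A3), the square of the ideal $(\nabla g_0,c)$ contains a distinguished system $P_\xi$ in the variables $s$. Let $\mathfrak a_\xi\subset\Lambda[s]$ be the ideal it generates. Let $P$ be the vector of all products having one factor from each $P_\xi$. Its entries generate $\mathfrak a=\prod_\xi\mathfrak a_\xi$, and the zero set of $P^\circ$ is $\Xi$.

Since $\nabla g_0\in(h)$, near $\xi$ we have $P=Wh+W_1c$, where $W^\circ$ and $W_1^\circ$ vanish at $\xi$. Hence

$$g-|P|^2=\big|(1-W^\top W)^{1/2}h\big|^2+\sum_jc_j\tilde u_j,\qquad\tilde u_j^\circ(\xi)=u_j^\circ(\xi).$$

By regularity, the coefficients $\tilde u_j$ of the inequalities are squares. Apply (A2) to the cubes of the entries of $P_\xi$. It shows that, modulo $\mathfrak a_\xi^3$, the polynomial $g-|P|^2$ has the form (2.1) over $\Lambda$.

The ideals $\mathfrak a_\xi$ are pairwise comaximal: if $\xi_j\ne\xi'_j$, the resultant of the $j$th entries of $P_\xi$ and $P_{\xi'}$ is a unit of $\Lambda$. The Chinese remainder theorem therefore gives one $\sigma\in\Lambda[s]$ of the form (2.1) with $g-|P|^2-\sigma\in\mathfrak a^3$. Thus

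$$g-\sigma=P^\top AP,$$

where $A$ is symmetric over $\Lambda[s]$ and $A^\circ=1$ on $\Xi$.

Choose $C>\max_S|P^\circ|^2$ and put $\theta=(1-|P|^2/C)^{2m}$. Then $1-\theta=\omega|P|^2$ with $\omega^\circ\ge0$ on $S$, and

$$g-\theta\sigma=P^\top A_1P,\qquad A_1:=A+\omega\sigma\,1.$$

On a neighbourhood of $\Xi$ in $S$, independent of $m$, we have $A_1^\circ\succeq A^\circ\succ0$. On the rest of $S$, $f$ is bounded away from zero and $\theta^\circ\to0$ uniformly as $m\to\infty$. So we can fix $m$ with $P^{\circ\top}A_1^\circ P^\circ>0$ on $S\setminus\Xi$.

Put $A_2=A_1+\lambda(|P|^2\,1-PP^\top)$, so that $P^\top A_2P=P^\top A_1P$. At each point of $S$, the limit of the added matrix is positive semidefinite, and $A_1^\circ$ is positive definite on its kernel. By compactness, $A_2^\circ\succ0$ on $S$ for large $\lambda$.

In a space of symmetric matrix polynomials of bounded degree, $A_2^\circ$ is thus interior to a simplex whose vertices are positive definite on $S$. Almost all $A_{2,\nu}$ lie in this simplex. Applying (A4) to its vertices, we find that

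$$g_\nu=\theta_\nu\sigma_\nu+P_\nu^\top A_{2,\nu}P_\nu$$

belongs to one fixed $Q_\kappa$ for almost all $\nu$. This is a contradiction. $\square$

## 4 WILD MINIMA

The obstruction appears when a minimum opens into a small circle. For $X=(x,y)$, consider functions

$$F_\delta(X)=(|X|^2-\delta^2)^2+e_\delta+R_\delta(X),\qquad|R_\delta(X)|\le C|X|^5,\tag{4.1}$$

on a fixed disc of radius at most $1/(2C)$. Separating the cases $|X|\le2\delta$ and $|X|>2\delta$ shows that

$$\min F_\delta>0\ \text{ if }e_\delta=33C\delta^5,\qquad\min F_\delta<0\ \text{ if }e_\delta=-33C\delta^5.\tag{4.2}$$

**Lemma 4.1.** *Let the active gradients at $\xi\in S$ be independent. Let $\Psi_\delta$ be analytic maps from a disc into $M_\xi$ which converge as $\delta\to0$, uniformly on a complex neighbourhood, to a map $\Psi_0$ with $\Psi_0(0)=\xi$. Let $g_\delta$ converge in $\mathbb R[s]_{\le D}$. Suppose that $g_\delta\circ\Psi_\delta$ has the form (4.1) with $e_\delta=O(\delta^5)$, and that the quintic part $p_5$ of $\lim R_\delta$ is not divisible by $|X|^2$. Then, for each $\kappa$, $g_\delta\notin Q_\kappa$ for all small $\delta>0$.*

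*Proof.* Suppose $g_\delta\in Q_\kappa$ along a sequence $\delta\to0$. On a small neighbourhood of $\xi$ in $M_\xi$, the active constraints vanish and the others are bounded below by a positive constant. So the polynomials squared in the surviving terms of (2.1) are bounded there. Their restrictions lie in a finite-dimensional space. Hence they are restrictions of polynomials with bounded coefficients, and their number can be bounded.

Absorbing the square roots of the inactive constraints, we get $g_\delta\circ\Psi_\delta=|h_\delta|^2$ with $h_\delta$ holomorphic and uniformly bounded near $0$. By (4.1), the functions

$$\vartheta\mapsto\delta^{-5/2}h_\delta(\delta\cos\vartheta,\delta\sin\vartheta)$$

are bounded. By Taylor's formula, they differ by $O(\delta^{1/2})$ from trigonometric polynomials of degree at most 2. Passing to a subsequence, we find that $\text{const}+p_5(\cos\vartheta,\sin\vartheta)$ has degree at most 4. But its fifth harmonic is nonzero, because $|X|^2$ does not divide $p_5$. $\square$

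*Proof of Theorem 2.2(ii).* The polynomials near which $\operatorname{ord}$ is unbounded form a closed set, so we may make arbitrarily small changes to $f$. Let $\xi$ be the wild minimizer and $f(\xi)=0$. By regularity, every $g$ near $f$ satisfies $g(X,c)\ge g(X,0)$ on a fixed neighbourhood of $\xi$ in $S$, in the coordinates of Section 3.3. Thus nonnegativity near $\xi$ can be checked on the reduced function. Adding a polynomial in the kernel coordinates adds the same polynomial to the reduced function.

*Corank two.* Here $q=b^2$ with $b\ge0$ quadratic. Add

$$(b+\eta|X|^2)^2-b^2+\eta|s-\xi|^6$$

with small $\eta>0$. Now $\xi$ is the only minimizer, and after a linear substitution $q=|X|^4$. Adding a small multiple of $\operatorname{Re}(x+iy)^5$ preserves both properties and makes the quintic part of the reduced function indivisible by $|X|^2$. By (4.2),

$$g_\delta=f-2\delta^2|X|^2+\delta^4+33C\delta^5$$

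is positive on $S$ for small $\delta$. Lemma 4.1, applied to the surface on which the reduced function is attained, gives $\operatorname{ord}(g_\delta)\to\infty$.

*Corank at least three.* We reduce this to the previous case. Add small multiples of the squares of all but three kernel coordinates, and of $|s-\xi|^4$. Now $\xi$ is the only minimizer, its corank is 3, and $q$ is definite. By (A6), $q=|b|^2$ for a triple $b=(b_1,b_2,b_3)$ of quadratic forms.

The cubic form $\det Db$ vanishes at some real $p\ne0$. Rotate $b$ so that $b_2(p)=b_3(p)=0$, and take $w\ne0$ with $Db(p)w=0$. The vectors $p$ and $w$ are independent, since $Db(p)p=2b(p)\ne0$. Moreover,

$$b(xw+yp)=x^2b(w)+y^2b(p).$$

So in suitable coordinates $(x,y,z)$, we have $b_2^2+b_3^2=\lambda^2x^4$ on $\{z=0\}$, with $\lambda\ge0$. Add

$$\big(\lambda x^2+\eta(x^2+y^2)\big)^2-\lambda^2x^4+\eta z^4+\delta^2z^2+2\delta zb_1.$$

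The function of three variables becomes $(\delta z+b_1)^2+r+O(|(x,y,z)|^5)$, where $r$ is a definite quartic. Neither $r$ nor the remainder depends on $\delta$. For small $\delta>0$, therefore, $\xi$ is still the only minimizer. Its corank is 2, and its quartic is $r(x,y,0)=(\lambda x^2+\eta(x^2+y^2))^2$. $\square$

## 5 APPLICATION TO RELAXED ENERGIES

Let $1,h_1,\dots,h_m$ be a basis of $H$. The elements of $H$ are affine in each variable, hence harmonic. By separation, Liouville's theorem gives $\operatorname{conv}h(\mathbb R^n)=\mathbb R^m$. Likewise, the maximum principle shows that $h(a)$ is interior to $\operatorname{conv}h(B_\varrho)$ when $|a|<\varrho$.

### 5.1 Uniform exactness

*Proof of Theorem 2.3(i).* By coercivity, the minimum of $\int\varphi\,\mathrm d\mu$ over probability measures with prescribed $\int h\,\mathrm d\mu$ is attained. It defines a finite convex function on $\mathbb R^m$, whose subgradients exist and are locally bounded. Hence for each $a\in B_R$ there is $\ell\in H$ with $\ell\le\varphi$ and $\ell(a)=E\varphi(a)$, and all these $\ell$ form a compact set.

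For large $\varrho$, all zeros of the polynomials $\varphi-\ell$ are interior to $B_\varrho$. Theorem 2.2(i) and compactness put all these polynomials in one $Q_\kappa$. This gives $E_\kappa\varphi(a)\ge\ell(a)=E\varphi(a)$. An optimal measure is supported in $\{\varphi=\ell\}\subset B_\varrho$, which gives the reverse inequality. $\square$

*Proof of Theorem 2.3(ii).* We count the conditions imposed on the 4-jet by a wild minimum at a given point. The gradient gives $n$ conditions. In corank two, the Hessian gives 3 more, and the vanishing of the cubic part on the kernel gives 4. The form $q$ is the restriction of the quartic part plus a function of the 3-jet. Squares have dimension 3 in the 5-dimensional space of binary quartics, which gives 2 further conditions. In higher corank, the Hessian and the cubic part already give at least $6+10$ conditions.

Now let the point vary. The polynomials with a wild local minimum lie in a semialgebraic set $\mathcal W\subset\mathbb R[s]_{\le2k}$ of codimension at least 9, invariant under adding constants. In both cases of (ii) we have $m\le8$, so $\mathcal W+H$ lies in a proper algebraic subset. If also the leading form of $\varphi$ is nonsingular over $\mathbb C$, each $\varphi-\ell$ has finitely many critical points. Now apply (i). $\square$

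### 5.2 Open sets of counterexamples

**Lemma 5.1.** *In both cases of Theorem 2.3(iii), there are points $\xi_0,\dots,\xi_p$ in the interior of $B_2$ such that:*

(a) *the map $\ell\mapsto(\ell(\xi_0),\nabla\ell(\xi_0),\ell(\xi_1),\dots,\ell(\xi_p))$ is a bijection $H\to\mathbb R^{n+1+p}$;*

(b) *any points $\xi_i'$ sufficiently near the $\xi_i$ carry a measure $\mu$ with positive weights such that $\int\ell\,\mathrm d\mu=\ell(a)$ for some $a\in B_1$ and all $\ell\in H$.*

*Proof.* In the convex case take $p=0$ and $\xi_0=0$. In the polyconvex case take the following eleven matrices and weights $t_i$:

- $\xi_0=\mathrm{Id}$, with weight $1/8$;
- the six half-turns $2uu^\top-\mathrm{Id}$, where $u=(e_i\pm e_j)/\sqrt2$ and $i<j$, each with weight $1/16$;
- the four matrices $-\Delta\Pi$, each with weight $1/8$, where $\Pi$ is a fixed cyclic permutation matrix and $\Delta$ is a diagonal sign matrix of determinant 1.

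Put $\mathsf M=(\operatorname{cof},\det)\in\mathbb R^{10}$. For a rotation $U$ we have $\mathsf M(\pm U)=(U,\pm1)$. The first seven matrices have weighted sum zero and total weight $1/2$, and so do the last four. Hence $\sum t_i\xi_i=0$ and $\sum t_i\mathsf M(\xi_i)=0$.

The first seven matrices span the symmetric matrices, and the $\Delta\Pi$ span a complement. The weighted sum of the first seven vectors $\mathsf M(\xi_i)$ is $(0,1/2)$. So the $\mathsf M(\xi_i)$ span $\mathbb R^{10}$, and $t$ is their only linear relation up to scale. Since $D\mathsf M(0)=0$, the system

$$\sum t_i=1,\qquad\sum t_i\mathsf M(\xi_i)=\mathsf M\Big(\sum t_i\xi_i\Big)$$

has invertible derivative in $t$. The implicit function theorem gives (b).

An element of $H$ with zero 1-jet at $\mathrm{Id}$ has the form $\lambda\cdot\mathsf M(s-\mathrm{Id})$. Since $\dim H=20$, for (a) it suffices that the ten vectors $\mathsf M(\xi_i-\mathrm{Id})$, $i\ge1$, be independent. The half-turns give $(4uu^\top,0)$, and these $uu^\top$ form a basis of the symmetric matrices. The other four give $(\mathrm{Id}+U-U^\top,-2)$ with $U=\Delta\Pi$. Their skew parts are the vertices of a tetrahedron, so they are independent modulo the first six. $\square$

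*Proof of Theorem 2.3(iii).*

*Step 1: a reference energy.* By (a), choose $\ell_0,\dots,\ell_n\in H$ vanishing at $\xi_1,\dots,\xi_p$ such that $\ell_0(\xi_0)=1$ and the $z_j=\ell_j/\ell_0$, $j\ge1$, are coordinates centred at $\xi_0$. Put $X=(x,y)=(z_1,z_2)$ and $\zeta=x+iy$, and let

$$(\pi_0,\dots,\pi_9)=(1,\ x,\ y,\ x^2,\ xy,\ y^2,\ \operatorname{Re}\zeta^3,\ \operatorname{Im}\zeta^3,\ \operatorname{Re}\zeta^4,\ \operatorname{Im}\zeta^4).$$

Since $n\ge9$, we can define coordinates $w_j=z_j-\pi_j$ for $3\le j\le9$ and $w_j=z_j$ for $j>9$. Take a polynomial whose 10-jet at $\xi_0$ is that of

$$|w|^2+|X|^4+\operatorname{Re}\zeta^5,$$

and whose 10-jet at $\xi_i$, $i\ge1$, is that of $|s-\xi_i|^2$. Add a large multiple of $(1+|s|^2)^{k-6(p+1)}\prod_i|s-\xi_i|^{12}$. For all large $k$, this gives a nonnegative $\varphi_*\in\mathcal P_k$ with those jets and no other zeros.

*Step 2: the wild minimum persists.* For $(\varphi,\ell)$ near $(\varphi_*,0)$, minimize $\varphi-\ell$ over small $w$. Compose the resulting function of $X$ with an affine map $T$ near the identity, and call the result $F$. Consider the analytic map which sends $(\varphi,\ell,T)$ to the 4-jet of $F$ at $0$, together with the local minimum values of $\varphi-\ell$ near $\xi_1,\dots,\xi_p$.

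At $(\varphi_*,0,\mathrm{id})$, its derivative in $(\ell,T)$ is onto. Indeed, by (a) the $p$ values can be varied freely. The directions $\ell_0,\dots,\ell_9$ fix these values to first order and vary $F$ by functions with initial forms $-\pi_0,\dots,-\pi_9$. Variations of $T$ supply the initial forms

$$x|X|^2,\quad y|X|^2,\quad x^2|X|^2,\quad xy|X|^2,\quad y^2|X|^2.$$

These fifteen forms span the polynomials of degree at most 4.

Hence, for $\varphi$ near $\varphi_*$ and small $\delta$ and $e$, we can choose $(\ell,T)$, analytically in $(\varphi,\delta,e)$, so that the $p$ values vanish and the 4-jet is $(|X|^2-\delta^2)^2+e$. The remainder satisfies (4.1) uniformly. Its quintic part is close to $\operatorname{Re}\zeta^5$, so it is not divisible by $|X|^2$.

By (4.2) and continuity, some $e_\delta=O(\delta^5)$ gives $\min F=0$. Let $\ell_\delta$ be the corresponding element of $H$. Shrink the neighbourhood of $\varphi_*$ if necessary. Then, for small $\delta$, the polynomial $\varphi-\ell_\delta$ is nonnegative on $\mathbb R^n$ and has zeros $\xi_i'$ so near the $\xi_i$ that (a) and (b) hold for them.

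Fix such a $\varphi$, and fix $\varrho\ge2$ and $\kappa\ge k$. By Lemma 4.1, we can choose $\delta$ with

$$\varphi-\ell_\delta\notin Q_\kappa.\tag{5.1}$$

*Step 3: a gap in the envelope.* Take $\mu$ and $a$ from (b). Since $\mu$ is supported in $\{\varphi=\ell_\delta\}\cap B_\varrho$,

$$E_\kappa\varphi(a)\le\ell_\delta(a)=E\varphi(a).$$

Suppose equality holds. The optimal value of order $\kappa$ is a convex function of the prescribed vector $L(h)$, and $h(a)$ is interior to its domain. A subgradient there gives $\ell'\in H$ with $\ell'(a)=\ell_\delta(a)$ and $L(\varphi-\ell')\ge0$ for all $L\in Q_\kappa^*$. As $Q_\kappa$ is closed, $\varphi-\ell'\in Q_\kappa$.

Now $\int(\varphi-\ell')\,\mathrm d\mu=0$. Hence $\varphi-\ell'$ vanishes together with its gradient at every $\xi_i'$, just as $\varphi-\ell_\delta$ does. By (a), $\ell'=\ell_\delta$, which contradicts (5.1). $\square$

### 5.3 Remarks

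**Remark 5.2.** After the moments are eliminated, the discretized functional of order $\kappa$ for $(\mathscr P)$ is $\int_\Omega E_\kappa\varphi(\nabla u)+\varphi_0(\cdot,u)$. If $\varphi$ is uniformly exact, one choice of $\varrho$ and $\kappa$ makes it equal to the functional with $E\varphi$, on every mesh and for all $u$ with $|\nabla u|\le R$. In the situation of Theorem 2.3(iii), take $\varphi_0=0$ and affine boundary data with gradient $a$. The two minimum values then differ on every mesh by at least $|\Omega|\,(E\varphi(a)-E_\kappa\varphi(a))>0$.

**Remark 5.3.** Theorem 2.2(i) gives no explicit value of $\kappa$. It does not cover infinitely many minimizers or a failure of strict complementarity. Part (ii) needs no finiteness. For example, it applies on large balls to every polynomial energy minimized on $\mathrm{SO}(3)$, where the corank is at least three.

## APPENDIX: BOUNDED SEQUENCES AND SUMS OF SQUARES

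### A.1 Bounded sequences of analytic functions

Fix a free ultrafilter on $\mathbb N$. Limits and the words "almost all" refer to it, and sequences which agree for almost all $\nu$ are identified. Let $\Lambda$ be the ring of bounded real sequences. For $\xi\in\mathbb R^n$, let $\mathcal A$ be the ring of sequences of real analytic germs at $\xi$ which are holomorphic and uniformly bounded on some common polydisc. By Montel's theorem, each $h\in\mathcal A$ has a locally uniform limit $h^\circ$. By Cauchy's estimates, $\mathcal A$ is closed under differentiation.

**(A1)** If $Y$ is a matrix over $\mathcal A$ with $Y^\circ(\xi)=0$, the binomial series defines $(1+Y)^{-1}$ and $(1+Y)^{1/2}$ over $\mathcal A$. In particular, $h$ is a square if $h^\circ(\xi)>0$.

A *distinguished system* of degree $M$ is a tuple of monic polynomials $P_j\in\Lambda[s_j]$, $j=1,\dots,n$, with $P_j^\circ=(s_j-\xi_j)^M$.

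**(A2)** Modulo such a system, each $h\in\mathcal A$ is congruent to a unique polynomial over $\Lambda$ of degree less than $M$ in each variable. Its limit is the corresponding part of the Taylor series of $h^\circ$. Thus $\mathcal A/(P)=\Lambda[s]/(P)$. This follows from Hermite's contour formula for division, applied in one variable at a time. The roots of $P_j$ tend to $\xi_j$, so the contours can be kept fixed.

**(A3)** Let $G(s,\tau)$ be an analytic map such that $\xi$ is an isolated complex zero of $G(\cdot,0)$, and let $\tau_\nu\to0$. Then every power of the ideal of $\mathcal A$ generated by $G(\cdot,\tau_\nu)$ contains a distinguished system.

Indeed, by the preparation theorem [1], $\mathbb R\{s-\xi,\tau\}/(G)$ is finite over $\mathbb R\{\tau\}$. So $(G)$ contains a monic polynomial in each $s_j$ over $\mathbb R\{\tau\}$. Take powers of their Weierstrass factors, equalize the degrees, and put $\tau=\tau_\nu$.

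### A.2 Quoted theorems

**(A4)** (Scherer and Hol [17].) For Archimedean constraints, every symmetric matrix polynomial which is positive definite on $S$ has the form (2.1). Here the $\sigma_j$ are sums of matrices $Y^\top Y$ with $Y$ polynomial, and the $p_j$ are symmetric matrix polynomials.

**(A5)** (Bochnak and Risler [3].) Every nonnegative element of $\mathbb R\{x,y\}$ is a sum of two squares.

**(A6)** (Hilbert [7].) Every nonnegative ternary quartic form is a sum of three squares of quadratic forms.

## References

[1] V.I. Arnold, S.M. Gusein-Zade, and A.N. Varchenko (1985). *Singularities of Differentiable Maps, Vol. I.* Birkhäuser, Boston.

[2] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas, and J. Vera (2026). Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

[3] J. Bochnak and J.-J. Risler (1975). Le théorème des zéros pour les variétés analytiques réelles de dimension 2. *Ann. Sci. École Norm. Sup.* **8**, 353–363.

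[4] S. Burgdorf, C. Scheiderer, and M. Schweighofer (2012). Pure states, nonnegative polynomials and sums of squares. *Comment. Math. Helv.* **87**, 113–140.

[5] B. Dacorogna (2008). *Direct Methods in the Calculus of Variations*, 2nd ed. Springer, New York.

[6] G. Fantuzzi, D. Henrion, M. Kružík, A. Murali, and S. Weis (2026). Polyconvexity with moments and sums of squares. arXiv:2604.11124.

[7] D. Hilbert (1888). Ueber die Darstellung definiter Formen als Summe von Formenquadraten. *Math. Ann.* **32**, 342–350.

[8] L. Huang (2026). Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy. arXiv:2612.20930.

[9] T.-L. Kriel and M. Schweighofer (2019). On the exactness of Lasserre relaxations and pure states over real closed fields. *Found. Comput. Math.* **19**, 1223–1263.

[10] J.B. Lasserre (2001). Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* **11**, 796–817.

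[11] M. Marshall (2009). Representations of non-negative polynomials, degree bounds and applications to optimization. *Canad. J. Math.* **61**, 205–221.

[12] R. Meziat, T. Roubíček, and D. Patiño (2010). Coarse-convex-compactification approach to numerical solution of nonconvex variational problems. Preprint 2010-014, Mathematical Institute, Charles University, Prague.

[13] J. Nie (2014). Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.* **146**, 97–121.

[14] C. Scheiderer (2003). Sums of squares on real algebraic curves. *Math. Z.* **245**, 725–760.

[15] C. Scheiderer (2005). Non-existence of degree bounds for weighted sums of squares representations. *J. Complexity* **21**, 823–844.

[16] C. Scheiderer (2018). Semidefinite representation for convex hulls of real algebraic curves. *SIAM J. Appl. Algebra Geom.* **2**, 1–25.

[17] C.W. Scherer and C.W.J. Hol (2006). Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.* **107**, 189–211.

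[18] J.-C. Tougeron (1972). *Idéaux de fonctions différentiables.* Springer, Berlin.
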